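# A short proof that functions of bounded slope are learnable from instances in fixed dimension

Claude

*Autonomous unpublished manuscript*

Kibler, Aha, and Albert (1989) showed that instance-based prediction learns real-valued functions of bounded slope from polynomially many independent, noise-free examples, under any distribution on a fixed closed and bounded subset of $R^n$. This paper gives a shorter proof, consisting of one union bound and one estimate of a weighted average. The argument treats every fixed dimension at once, and it covers both the nearest neighbor rule and the original one-dimensional interpolation rule. It also removes a logarithmic factor from the original sample size.

*Key words:* instance-based prediction, nearest neighbor, bounded slope, coverage, learning theory.

## 1. Introduction

An instance-based predictor stores its examples and answers a query from the stored values nearby. Kibler *et al.* (1989) justified this method for numeric prediction in a model adapted from Valiant (1984). Their Theorem 1 says that linear interpolation polynomially learns the functions of bounded slope on $[0,1]$. Their Theorem 2, stated without a written proof, extends learnability to closed and bounded domains in $R^n$. Albert and Aha (1991) continued the analysis for variants of the nearest neighbor rule.

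The work in these theorems lies in showing that a random sample covers most of the domain. One divides the domain into $k$ small cells and bounds the total probability of the cells that receive no example. The original proof does this by treating likely and unlikely cells separately. The simplest later argument known to us bounds the expectation of this total (Berend and Kontorovich 2012; Shalev-Shwartz and Ben-David 2014) and then applies Markov's inequality.

We avoid looking at individual cells. The empty cells together form one of at most $2^k$ sets, all fixed in advance, and the sample misses that set. The counting argument behind Occam's razor (Blumer *et al.* 1987) then applies directly. The grid and the counting argument are both old. Our contribution is the proof obtained by combining them.

Section 2 describes the prediction rules, and Sect. 3 contains the complete proof. We compare it with earlier proofs in Sect. 4 and discuss its scope in Sect. 5.

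## 2. Algorithms and illustrations

Fix a positive integer $q$, and write $|x-y|$ for Euclidean distance. We call any procedure of the form in Table 1 a *$q$-point rule*. Its weights are inverse-distance weights in the sense of Shepard (1968).

TABLE 1. A $q$-point rule

> Store every example $(y,f(y))$. Given a query $x$:
>
> - If $x$ is a stored point, return its stored value.
> - Otherwise, select a set $N$ of at most $q$ stored points that includes one nearest to $x$, and return
> $$\bar f(x)=\sum_{y\in N}\frac{c}{|x-y|}\,f(y),$$
> where $c>0$ makes the weights $c/|x-y|$ sum to 1.

With $q=1$ this is the *nearest neighbor rule*. Its output is piecewise constant, and so piecewise linear. More generally, $N$ may consist of the $q$ nearest stored points.

The *interpolation rule* of Kibler *et al.* on $[0,1]$ is a 2-point rule. If $x$ lies between consecutive stored points $x-a$ and $x+b$, let $N$ consist of these two points. The weights are then $b/(a+b)$ and $a/(a+b)$, which are those of linear interpolation. If all stored points lie on one side of $x$, let $N$ consist of the nearest one.

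## 3. Theoretical justification

Let $X\subset R^n$ be a nonempty closed set contained in a cube of side $L>0$, and let $P$ be any Borel probability distribution on $X$. The *size* of a set is its probability under $P$. The *sample* consists of $m$ independent draws from $P$. Throughout, $0<\gamma,\epsilon,\delta<1$ and $B>0$.

### 3.1. Coverage lemma

*Lemma 1*

Let $X$ be covered by $k$ Borel subsets, called cells, and let $U$ be the union of the cells that contain no sample point. If
$$m\ \ge\ \frac{k+\ln(1/\delta)}{\epsilon},\tag{1}$$
then $U$ has size less than $\epsilon$ with probability greater than $1-\delta$.

*Proof*

There are at most $2^k$ unions of cells. The sample misses a given union of size at least $\epsilon$ with probability at most $(1-\epsilon)^m$. Hence the probability that it misses some such union is at most
$$2^k(1-\epsilon)^m<e^{\,k-\epsilon m}\le\delta .$$
Since $U$ is a union of cells that the sample misses, the lemma follows. ∎

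### 3.2. Prediction theorems

A function $f:X\to R$ has *slope at most $B$* if $|f(x)-f(y)|\le B|x-y|$ for all $x,y\in X$. Kibler *et al.* speak of a bounded derivative in their Theorem 2, and the parameter in their definition of learnability is this slope bound. On a convex domain, a gradient of norm at most $B$ gives slope at most $B$.

*Definition* (after Kibler *et al.* 1989)

A class of functions of bounded slope on $X$ is *polynomially learnable* by an algorithm if there is a polynomial $p$ with the following property. For all $\gamma,\epsilon,\delta,B,P$ and every $f$ in the class with slope at most $B$, suppose the algorithm receives more than $p(1/\gamma,1/\epsilon,1/\delta,B)$ sample points labeled by $f$. Then, with probability at least $1-\delta$, its output $\bar f$ satisfies $|f-\bar f|\le\gamma$ outside a set of size less than $\epsilon$. The running time must be polynomial in the number of examples.

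*Theorem 1*

Let $k=\lceil qBL\sqrt n/\gamma\rceil^{\,n}$, and let $m$ satisfy (1). With probability greater than $1-\delta$, there is a set $U$ of size less than $\epsilon$ outside which every $q$-point rule has error at most $\gamma$, for every $f$ of slope at most $B$.

*Proof*

Cut the enclosing cube into $k$ congruent closed subcubes, each of diameter at most $\gamma/(qB)$. Apply Lemma 1 to their intersections with $X$.

A point $x\in X\setminus U$ shares a cell with a sample point, so its nearest sample point is within $\gamma/(qB)$. If $x$ is itself a sample point, the error is zero. Otherwise the weight of the nearest point is at most 1, which gives $c\le\gamma/(qB)$. Therefore
$$|f(x)-\bar f(x)|\ \le\ \sum_{y\in N}\frac{c}{|x-y|}\,B\,|x-y|\ \le\ qBc\ \le\ \gamma .\qquad∎$$

*Theorem 2* (Theorems 1 and 2 of Kibler *et al.* 1989)

For each fixed nonempty, closed and bounded $X\subset R^n$, the class of all functions of bounded slope on $X$ is polynomially learnable by the nearest neighbor rule. It is also polynomially learnable by inverse-distance weighting of the $q$ nearest points, for any fixed $q$, and, when $X=[0,1]$, by the interpolation rule.

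*Proof*

Each of these is a $q$-point rule, so by Theorem 1 we may take
$$p=\frac1\epsilon\left[\Bigl(1+\frac{qBL\sqrt n}{\gamma}\Bigr)^{n}+\frac1\delta\right].$$
Training only stores the sample, and a prediction takes at most $q$ passes through it. Both need $O(m)$ operations on real numbers. ∎

## 4. Comparison with earlier proofs

Table 2 lists what each argument must do once the $k$ cells have been chosen.

TABLE 2. Three proofs of coverage

| Argument | Steps | Sample size |
|---|---|---|
| Kibler *et al.* | Classify cells by the threshold $\epsilon/k$; take a union bound over the large cells; add up the small cells | $(k/\epsilon)\ln(k/\delta)$ |
| Expectation | Write the expected size of $U$ as $\sum_i p_i(1-p_i)^m$, where $p_i$ is the size of cell $i$; maximize $t(1-t)^m$; apply Markov's inequality | $k/(e\epsilon\delta)$ |
| Lemma 1 | Take one union bound | $(k+\ln(1/\delta))/\epsilon$ |

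On $[0,1]$, Kibler *et al.* assume $B\ge1$ and take $k>2B/\gamma$, so that $k\ge3$. Theorem 1 with $q=2$ uses no more cells, and $k+\ln(1/\delta)\le k\ln(k/\delta)$ for $k\ge 3$. Their explicit sample size therefore follows from ours, for the same algorithm. Writing interpolation as in Table 1 also removes the need to bound the slope of the interpolant, or to estimate the error separately at the two ends of the sample.

The expectation bound in the second row appears in Berend and Kontorovich (2012, Theorem 1) and in Shalev-Shwartz and Ben-David (2014, Lemma 19.2). That proof is already short, so the saving in length is modest. However, Lemma 1 needs no expectation, maximization, or Markov inequality, and it depends only logarithmically on $1/\delta$. To control the tail more sharply along the expectation route, one adds a concentration theorem for the missing mass, as Hanneke *et al.* (2021) do.

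The maximization can be replaced by a leave-one-out count or by a packing argument (see Kulkarni and Posner 1995; Maurer 2022). These versions still need a step that turns an average into a statement of confidence. For the related problem of margin classification by Lipschitz functions, Ashlagi *et al.* (2026) obtain sample sizes of the same form as (1) from the general theory of partial concept classes.

Taking a union bound over all sets of cells is also a standard way to control multinomial frequencies, and it underlies the robustness bounds of Xu and Mannor (2012). We have not found it used to prove the present theorem, although Lemma 1 may well be folklore. We claim no novelty for the inverse-distance estimate. Fuselier *et al.* (2026) give related bounds for such interpolants.

## 5. Discussion

Nothing in this section is needed for the proof above.

Counting all $2^k$ unions costs only a constant factor on the unit cube, for fixed $n$ and $q$ and for $B\ge3\gamma$, $\epsilon\le1/8$, $\delta\le1/100$. To see this, take a grid of spacing $3\gamma/B$ with $d\ge\max\{2^n,(B/3\gamma)^n\}$ points. For each subset $A$ of the grid, the function
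$$f_A(x)=\max\{0,\ 3\gamma-B\operatorname{dist}(x,A)\},\qquad f_\emptyset=0,$$
has slope at most $B$. It equals $3\gamma$ on $A$ and $0$ on the rest of the grid, so a prediction with error at most $\gamma$ decides membership in $A$. For these $\epsilon$ and $\delta$, distribution-free learning of all subsets of $d\ge2$ points requires $\Omega((d+\ln(1/\delta))/\epsilon)$ examples (Ehrenfeucht *et al.* 1989). Since $k\le(1+3q\sqrt n)^n d$, this matches (1). It also shows that the dimension must be held fixed for the sample size to be polynomial.

Other weights can be handled with more examples. Take $k$ cells of diameter at most $\gamma/B$, and draw $q$ blocks of at least $(q/\epsilon)(k+\ln(q/\delta))$ examples each. Apply Lemma 1 to each block with $\epsilon/q$ and $\delta/q$. With probability greater than $1-\delta$, every point outside a set of size less than $\epsilon$ then has $q$ examples within distance $\gamma/B$, counting repetitions. At such a point, any convex combination of the values of the $q$ nearest examples has error at most $\gamma$.

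Like the original theorems, these results assume noise-free values. Neither proof covers the experimental algorithm of Kibler *et al.*, which averages over a fixed percentage of the sample.

---

ALBERT, M.K., and AHA, D.W. 1991. Analyses of instance-based learning algorithms. Proceedings of the Ninth National Conference on Artificial Intelligence.

ASHLAGI, Y., LIVNI, R., MORAN, S., and WAKNINE, T. 2026. Margin in abstract spaces. arXiv:2603.07221.

BEREND, D., and KONTOROVICH, A. 2012. The missing mass problem. Statistics and Probability Letters, **82**: 1102–1110.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., and WARMUTH, M.K. 1987. Occam's razor. Information Processing Letters, **24**: 377–380.

EHRENFEUCHT, A., HAUSSLER, D., KEARNS, M., and VALIANT, L. 1989. A general lower bound on the number of examples needed for learning. Information and Computation, **82**: 247–261.

FUSELIER, E., WARD, J.P., and ZHAO, J. 2026. Interpolation in path-connected metric spaces using splines on embedded graphs. arXiv:2610.15172.

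HANNEKE, S., KONTOROVICH, A., SABATO, S., and WEISS, R. 2021. Universal Bayes consistency in metric spaces. Annals of Statistics, **49**: 2129–2150.

KIBLER, D., AHA, D.W., and ALBERT, M.K. 1989. Instance-based prediction of real-valued attributes. Computational Intelligence, **5**: 51–57.

KULKARNI, S.R., and POSNER, S.E. 1995. Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Transactions on Information Theory, **41**: 1028–1039.

MAURER, A. 2022. Concentration of the missing mass in metric spaces. arXiv:2206.02012.

SHALEV-SHWARTZ, S., and BEN-DAVID, S. 2014. Understanding machine learning: from theory to algorithms. Cambridge University Press, New York, NY.

SHEPARD, D. 1968. A two-dimensional interpolation function for irregularly-spaced data. Proceedings of the 23rd ACM National Conference, pp. 517–524.

VALIANT, L.G. 1984. A theory of the learnable. Communications of the ACM, **27**: 1134–1142.

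XU, H., and MANNOR, S. 2012. Robustness and generalization. Machine Learning, **86**: 391–423.
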